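# MERGING INTO ANY TAME ARCHITECTURE: A DIRECT-SUM LAW FOR GENERIC RESIDUAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adding $T$ task updates of scale $\varepsilon$ to a network's weights reproduces the sum of their functional changes with error $O(\varepsilon^2)$. Keeping all $T+1$ networks is exact. We study what lies between when the merged model may be any fixed tame (o-minimal) architecture, with arbitrary depth, wiring, activations and routing, and unbounded weights. Its size is the number of nonlinear units it evaluates. Let the base be a residual MLP of any depth, with an analytic activation such as GELU, $n$ neurons, and input and output dimension $d$. Suppose $(T+1)(n+2(T+1)d)\le d^2/4$. For almost every base and almost every choice of unrestricted updates, every such model with fewer than $(1-\frac{T}{4d-2})(T+1)n$ units has error $\Omega(\varepsilon^2)$, the order of weight addition. An error $o(\varepsilon^4)$ requires all $(T+1)n$ units. The second-order bound extends to analytic models that contain a residual MLP, including pre-norm transformers on continuous inputs, with $n$ counting their MLP neurons. Some restriction on the number of tasks and on their rank is necessary. For a residual MLP, $O((n+d)^2)$ units give error $O(\varepsilon^3)$ for any $T$, so the generic cost of beating second order is $\Theta(\min\{Tn,n^2\})$ when $d\le n=O(d)$. For a single block with rank-$r$ updates, $7n+3Tr^2$ units suffice. The error lower bounds are asymptotic in $\varepsilon$, with nonexplicit constants.

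## 1 INTRODUCTION

Model merging tries to obtain the behavior of several fine-tuned networks at the cost of one. Given a base $\theta$, task directions $a_1,\dots,a_T$ and $a_0=0$, consider the target

$$g_\varepsilon=\sum_{t=0}^T\alpha_t f_{\theta+\varepsilon a_t},\qquad \sum_{t=0}^T\alpha_t=1,\qquad \alpha_t\ne0. \tag{1}$$

The choice $\alpha_1=\dots=\alpha_T=1$, $\alpha_0=1-T$ (for $T\ge2$) is functional addition, the function-space counterpart of task arithmetic (Ilharco et al., 2023). Uniform coefficients give the output ensemble that a model soup imitates (Wortsman et al., 2022). In each case the *weight merge* $f_{\theta+\varepsilon\bar a}$, with $\bar a=\sum_t\alpha_ta_t$, has error $O(\varepsilon^2)$.

Anonymous (2026) classified the local repairs of this error for two-layer GELU networks and found the least hidden width that represents $g_\varepsilon$ exactly. Those obstructions bind a model with one hidden layer and the same activation. A practitioner can instead add a correction network, insert gates, route among experts, or distill into a deeper student. *Can any such design improve the order of the error while staying substantially smaller than the ensemble?*

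For generic updates of a sufficiently wide residual network, the answer is no. Nearby networks cost as much as separate ones, even though they agree to order $\varepsilon$. The proof uses no identifiability property of the activation. At a single input, the Hessian of a circuit with $N$ units is a sum of $N$ rank-one tensors, whatever its depth. The Hessian of $g_\varepsilon$ moves in too many independent directions to stay close to such sums.

**Relation to existing approaches.** The closest work is Anonymous (2026), which supplies the target and the error-order viewpoint. It leaves deep bases, other activations and approximation at intermediate widths open. Its classification covers every pair of directions, whereas our lower bounds are generic. Partial fusion interpolates empirically between weight aggregation and ensembles (Morelli and Eckstein, 2026), and HyperFix learns nonlinear corrections (Kim and Wang, 2026). Tensor and Taylor-coefficient arguments give size lower bounds against shallow networks (Cohen et al., 2016; Rolnick and Tegmark, 2018). We know of no earlier lower bound for merging in which the merged model may change its depth or activation.

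Three ingredients are borrowed. The Hessian decomposition goes back to Strassen (1973) and appears for deep networks as the entangled weights of Fiedler et al. (2021). Independence of invariant families of subspaces is due to Blomenhofer and Casarotti (2023), building on Ådlandsvik and Nenashev. Our constructions multiply by finite differences, as in Lin et al. (2017). We add the passage from singular values to $L^2$ error orders, and the computation of those singular values for colliding copies of a deep network.

## 2 SETTING AND THE SIZE CLASSIFICATION

Call a set or function *tame* if it is definable in the Pfaffian closure of $\mathbb R_{\rm an}$, which is o-minimal (Speissegger, 1999). This covers everything built by finitely many arithmetic operations, comparisons and compositions from $\exp$, $\log$, $\operatorname{erf}$ and analytic functions restricted to compact boxes.

Fix $T\ge1$, $d\ge2$ and $1\le k\le d$. A *residual MLP* with $n=m_1+\dots+m_L$ neurons is

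$$x_0=x\in\mathbb R^d,\qquad x_\ell=x_{\ell-1}+V_\ell\,\sigma\big(W_\ell\,\nu(x_{\ell-1})+\beta_\ell\big),\qquad f_\theta(x)=\rho(x_L)\in\mathbb R^k. \tag{2}$$

The parameter $\theta$ collects all $W_\ell\in\mathbb R^{m_\ell\times d}$ and $V_\ell\in\mathbb R^{d\times m_\ell}$. The network is *plain* if $\nu$ is the identity and $\rho$ is linear.

**Assumption 1 (Regularity).** The activation $\sigma$ is real analytic on $\mathbb R$ and tame. The hidden biases are fixed, and $\sigma''$ is nonzero at each of them. The maps $\nu:\mathbb R^d\to\mathbb R^d$ and $\rho:\mathbb R^d\to\mathbb R^k$ are real analytic, with $\nu(0)=0$, $D\nu(0)$ invertible and $D\rho(0)$ onto. The input law $\mu$ has a density and bounded support.

This assumption is in force throughout. GELU and SiLU with zero biases qualify, as does RMS normalization with a positive stabilizer.

A *circuit with $N$ units* computes $h_j=\psi_j(z_j)$ for $j=1,\dots,N$, where $\psi_j$ is univariate and $z_j$ is an affine function of $(x,h_1,\dots,h_{j-1})$. Its output is affine in $(x,h)$. It is a *$\sigma$-circuit* if every $\psi_j=\sigma$.

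**Definition (Competitor).** A *competitor of size $N$* is a tame family of functions $F_\omega(x)$, indexed by a finite-dimensional parameter $\omega$, with the following property. For each $\omega$ and almost every $x$, the function $F_\omega$ agrees near $x$ with a circuit that has at most $N$ units and $C^2$ activations. This circuit may depend on $\omega$ and $x$. The competitor's error is

$$E(\varepsilon)=\inf_\omega\|F_\omega-g_\varepsilon\|_{L^2(\mu)}. \tag{3}$$

The $N$-unit circuits over any finite list of tame activations, with all real weights, form a competitor of size $N$ (Appendix A). A product costs two squares. Linear maps, piecewise linear units and hard routing are free, so a mixture of finitely many experts pays only for those that are active. The competitor may be chosen after seeing the base and tasks, but it stays fixed as $\varepsilon\downarrow0$.

Some condition like tameness is needed. With unrestricted smooth activations, $d$ staircase units can encode the cell of a fine grid containing $x$, and $k$ further units can look up any value.

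Write $E=\Omega(\varepsilon^q)$ for $\liminf_{\varepsilon\downarrow0}\varepsilon^{-q}E(\varepsilon)>0$. Put

$$s=d+k-1,\qquad \Delta=\frac{kd(d+1)}{2s}\ge\frac{kd}4,\qquad T'=\min\{T,d-1\},\qquad n_2=\Big(1-\frac{T'}{2s}\Big)(T'+1)\,n.$$

The sharpest statements require

$$(T+1)\big(n+(T+1)s\big)\le\Delta. \tag{4}$$

Since $\Delta\le ks$, this implies $(T+1)^2\le k$, and hence $T'=T<k$.

**Theorem 1 (Direct-sum law).** *Let $f$ be a plain residual MLP of any depth satisfying (4). For Lebesgue-almost every $(\theta,a_1,\dots,a_T)$, every competitor of size $N$ obeys the lower bound in Table 1. The exceptional set depends on neither the competitor nor $\mu$. The upper bounds are attained by $\sigma$-circuits with at most $N$ units.*

Table 1: Error against size, over all tame architectures.

| Size | Every competitor | Attained |
|---|---|---|
| $N<n$ | $\Omega(1)$ | $O(1)$ |
| $n\le N<n_2$ | $\Omega(\varepsilon^2)$ | $O(\varepsilon^2)$, by the weight merge |
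| $n_2\le N<(T+1)n$ | $\Omega(\varepsilon^4)$ | $O(\varepsilon^2)$, by the weight merge |
| $N\ge(T+1)n$ | — | $0$, by the ensemble |

The third row covers only a fraction $T/(2s)$ of the ensemble's size. For example, take $d=k=768$, twelve blocks of $3072$ neurons, and two tasks. Condition (4) holds. The weight merge has $36{,}864$ units and the ensemble has $110{,}592$. No competitor with at most $110{,}519$ units improves on the order of the weight merge.

Counting weights cannot give this result. An $N$-unit circuit has about $N^2/2$ weights, so such a count stops near $N=\sqrt{Tnd}$.

## 3 WHY DEPTH DOES NOT HELP, AND WHERE THE EXPONENTS COME FROM

### 3.1 A pointwise invariant

Let $\mathcal V=\mathbb R^k\otimes S^2\mathbb R^d$, of dimension $K=s\Delta$. Write $\gamma(v,w)=v\otimes w^2$, and let $X_N$ be the closure of the set of sums of $N$ such tensors. Because $\gamma(v,cw)=\gamma(c^2v,w)$, the set $X_N$ is semialgebraic with

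$$\dim X_N\le Ns. \tag{5}$$

**Lemma 2 (Hessian of a circuit).** *A circuit $F$ with $C^2$ activations satisfies*

$$\nabla^2F(x)=\sum_{j=1}^N v_j\otimes w_j^2,\qquad w_j=\nabla z_j(x),\qquad v_j=\psi_j''(z_j)\,\frac{\partial F}{\partial h_j}, \tag{6}$$

*where $\partial F/\partial h_j$ is the response of the output to an additive perturbation of unit $j$.*

*Proof.* If $A_{ji}$ is the weight from unit $i$ to unit $j$, then

$$\nabla^2h_j=\psi_j''(z_j)\,w_j^2+\psi_j'(z_j)\sum_{i<j}A_{ji}\nabla^2h_i.$$

Additive perturbations propagate by the same linear recursion, with the perturbation in place of the first term. The output is affine in $(x,h)$, which gives (6). □

### 3.2 From singular values to function error

We state the next step in the generality needed later. Let $f_\theta(x)\in\mathbb R^{k_0}$ be jointly real analytic in $\theta\in\mathbb R^p$ and $x\in\mathbb R^{d_0}$. Fix linear maps $I:\mathbb R^d\to\mathbb R^{d_0}$ and $\pi:\mathbb R^{k_0}\to\mathbb R^k$, and define the compressed Hessian

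$$H(\theta,x)=\pi\,\nabla_x^2f_\theta(x)[I\,\cdot,I\,\cdot]\in\mathcal V.$$

Let the tasks be $a_t=\lambda(\xi_t)$ for a polynomial map $\lambda$. In Theorem 1, $I$, $\pi$ and $\lambda$ are identities. The compressed Hessian of the target is

$$\Psi_\varepsilon(y)=\sum_{t=0}^T\alpha_tH(\theta+\varepsilon a_t,x),\qquad y=(\theta,\xi_1,\dots,\xi_T,x). \tag{7}$$

Write $\operatorname{sv}_R$ for the $R$-th largest singular value.

**Proposition 3 (Transfer principle).** *Suppose $\operatorname{sv}_R(D\Psi_\varepsilon(y))=\Omega(\varepsilon^q)$ for almost every $y$, and let $Ns<R$. Then for almost every $(\theta,\xi_1,\dots,\xi_T)$, every competitor of size $N$ has $E=\Omega(\varepsilon^q)$, for every admissible $\mu$.*

*Proof mechanism.* A tame family has boundedly many oscillations on each line, so convergence in measure passes to its derivatives. Differentiating twice in $x$ turns a small $L^2$ error into a small distance from $\Psi_\varepsilon(y)$ to $X_N$. Differentiating once in $y$ then places $D\Psi_\varepsilon$ near a matrix of rank at most $Ns$. No bound on the competitor's weights enters. Appendix B gives the proof.

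### 3.3 Counting the directions

The singular values of size at least $\varepsilon^2$ are detected by the linear map

$$\Lambda:(c_0,\dots,c_T)\longmapsto\partial_\theta H[c_0]+\sum_{t=1}^T\partial_\theta^2H[b_t,c_t],\qquad b_t=a_t-\bar a. \tag{8}$$

A rescaling of the weights decouples the layers and reduces $\Lambda$ to a sum over neurons (Appendix D). For $\zeta=(v,w)$ and directions $b_t=(v_t,w_t)$, one neuron contributes

$$U(\zeta,b)=U^0(\zeta)+\sum_{t=1}^T\operatorname{range}D^2\gamma(\zeta)[b_t,\cdot],\qquad U^0(\zeta)=\operatorname{range}D\gamma(\zeta).$$

**Lemma 4 (One neuron).** *If $v\ne0$ and $w,w_1,\dots,w_T$ are linearly independent, then $\dim U^0=s$ and*

$$\dim U=(T+1)s-\tfrac12T(T+1). \tag{9}$$

The group $G=\mathrm{GL}_k(\mathbb C)\times\mathrm{GL}_d(\mathbb C)$ acts irreducibly on the complexification $\mathcal V_{\mathbb C}$, and the families $U$ and $U^0$ are equivariant. This limits the overlap between neurons.

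**Lemma 5 (Many neurons).**

(a) *For subspaces $U_1,\dots,U_n\subset\mathcal V_{\mathbb C}$, there are $S_1,\dots,S_n\in G$ with*

$$\dim\sum_jS_jU_j\ge K\Big(1-\exp\Big(-\frac1K\sum_j\dim U_j\Big)\Big).$$

(b) (Blomenhofer and Casarotti, 2023.) *Consider an equivariant rational map from a linear representation of $G$ to the Grassmannian of $u$-dimensional subspaces of $\mathcal V_{\mathbb C}$. If $(n+u)u\le K$, then $n$ general members of this family form a direct sum.*

Both lemmas are proved in Appendix C. Under (4) they give $n_2s$ singular values of size $\Omega(\varepsilon^2)$, which yields the second row of Table 1.

The deficit $T(T+1)/2$ in (9) counts motions of a cluster that its second moments do not see. These become visible by order $\varepsilon^4$. Shrinking a cluster by the factor $\varepsilon$ costs at most $\varepsilon^3$, because $\gamma$ is cubic, and the scale of the updates costs one more power. Appendix E makes this precise and proves the third row.

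## 4 NORMALIZATION, ATTENTION, AND MANY TASKS

Let $N^*$ be the least size of a competitor with $\liminf_{\varepsilon\downarrow0}\varepsilon^{-2}E(\varepsilon)=0$.

An analytic model $f$ *contains* a residual MLP $f^{\rm res}$ if there are a real analytic parameter map $\kappa$, an affine map $\iota$ and a linear map $\pi$ such that

$$\pi f_{\kappa(\vartheta)}(\iota x)-f^{\rm res}_\vartheta(x)\quad\text{is affine in }x\text{ for every }\vartheta. \tag{10}$$

Every residual MLP contains itself, and so does its version with trainable biases. A two-layer network with $k\le d$ outputs contains a single block.

Consider also a pre-norm transformer on continuous token embeddings, with ungated MLP blocks and stabilized RMS normalization. It contains the residual MLP formed by those blocks. Here $\kappa$ sets the attention output matrices to zero, $\iota$ varies one token, and $\pi$ reads that token's output. For LayerNorm, restrict the stream to its mean-zero subspace, which lowers $d$ by one. This special setting only certifies a rank. The conclusion below concerns generic values of *all* parameters, attention included.

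**Theorem 6 (Models containing a residual MLP).** *Let a real analytic model contain a residual MLP with $n$ neurons and dimensions $d,k$. For almost every base and almost every $T$-tuple of updates,*

$$N^*\ge\Delta\big(1-e^{-n_2/\Delta}\big). \tag{11}$$

*If (4) holds, then $N^*\ge n_2$. If $n\ge k$, then $N^*\ge\frac14\min\{(T+1)n,\,kd/2\}$. These bounds remain valid if one counts only the units on a directed path from the inputs moved by $\iota$ to the outputs read by $\pi$.*

For a causal transformer used as the competitor, the counted units belong to a single position, so the theorem bounds the cost per token. Bound (11) is $(1-o(1))(T+1)n$ whenever $T=o(d)$ and $Tn=o(kd)$.

Growth in $T$ does eventually stop.

**Theorem 7 (Saturation).** *For a plain residual MLP, any base, and any number of arbitrary tasks, $\sigma$-circuits with $11(n+d+1)^2$ units achieve error $O(\varepsilon^3)$.*

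The circuit propagates the second moment of the task perturbations instead of each perturbation (Appendix F). Combining it with the ensemble and Theorem 6 determines the cost for every $T$.

**Corollary 8.** *For a plain residual MLP with $k=d\le n\le Cd$, almost every base and $T$-tuple of updates satisfy $N^*=\Theta(\min\{Tn,n^2\})$. The implied constants depend only on $C$.*

## 5 LOW-RANK TASKS HAVE A DIFFERENT SIZE BUDGET

Anonymous (2026) shows that rank-one tasks can require the full ensemble width for exact representation with one hidden layer. For third-order accuracy in an unrestricted architecture, rank changes the answer.

**Theorem 9 (Rank and size).**

(a) *Let $f$ be a residual MLP, $T<d$ and $1\le r\le\min_\ell m_\ell$. Let each task update every $W_\ell$ and $V_\ell$ by a product of two factors with inner dimension $r$. For almost every base and choice of factors,*

$$N^*\ge\tfrac12\min\{n+TLr/2,\ kd/4\}.$$

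(b) *Let $f$ be a plain residual MLP with one block. For any base and any $T$ tasks whose update matrices have rank at most $r$, $\sigma$-circuits with $7n+3Tr^2$ units achieve error $O(\varepsilon^3)$. Two hidden layers with skip connections suffice.*

Take one block with $k=d$, $n=4d$ and $T=o(d)$. Generic unrestricted tasks need $(1-o(1))(T+1)n$ units, while rank-one tasks need at most $7n+3T$. The remaining gap between $Tr$ and $Tr^2$ is tied to the exponent $\omega_{\rm mm}$ of matrix multiplication.

**Proposition 10.** *For every $r\ge2$ there is a plain one-block instance with $n=r^2$, $T=r$ and updates of rank at most $2r$ for which $N^*\ge r^{\omega_{\rm mm}}$. Hence replacing the size in Theorem 9(b) by $(n+Tr)^{1+o(1)}$ would imply $\omega_{\rm mm}=2$.*

## 6 LIMITATIONS AND CONCLUSION

The main lower bounds hold for almost every instance and certify no particular trained one. Structured updates, such as the compatible pairs of Anonymous (2026), can be exceptions. The constants depend on the instance and the competitor, and we give no estimate at a fixed $\varepsilon$. Constant-factor improvements over the weight merge are not excluded. The base must be analytic, which rules out ReLU bases.

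Size counts nonlinear units rather than arithmetic operations. The constructions use diverging weights, of the kind studied by Martinelli et al. (2025). For transformers, our bound counts only the MLP neurons of the base and is not claimed to be tight.

Three cases remain open: the exact order in the third row of Table 1, the cost when $Tn\gg kd$ and $n\gg d$, and the cost of low-rank tasks in deep bases.

Within the range (4), however, redesigning the merged model does not avoid the generic obstruction. The weight merge has the best possible error order until the size is within a fraction $T/(2s)$ of the ensemble's, and accuracy beyond fourth order requires the ensemble's full size. All statements concern fidelity to (1), not accuracy on the original tasks.

## A CONVENTIONS AND PROOF MAP

We use the following standard facts (van den Dries, 1998).

1. In a tame family of subsets of $\mathbb R$, the number of connected components is uniformly bounded.
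2. A tame function is $C^2$ on an open set with null complement. A tame function of $\varepsilon$ has a limit in $[-\infty,\infty]$ as $\varepsilon\downarrow0$.
3. Closures and tame images do not increase dimension, and the boundary of a tame set is null. A $C^1$ map into a tame set $X$ has derivative of rank at most $\dim X$.
4. A tame family of nonempty sets has a tame selection.

These facts show that circuits with tame activations are competitors. Off a null set, each preactivation is locally $C^2$, and it is either locally constant or avoids the finitely many points where its activation is not $C^2$. A locally constant unit can be absorbed into the biases.

A real analytic matrix function on a Euclidean space attains its maximal rank almost everywhere. A matrix of real polynomials has the same maximal rank over $\mathbb R$ and $\mathbb C$. "General" means outside a proper algebraic subset. We also use $\operatorname{sv}_R(ABC)\le\|A\|\operatorname{sv}_R(B)\|C\|$.

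Appendices B and C are independent of each other. Appendix D combines them to prove Theorems 6 and 9(a) and the first two rows of Table 1. Appendix E proves the third row. Appendix F proves Theorems 7 and 9(b) and Proposition 10. The upper bounds in Table 1 follow from Taylor's theorem and the definition of $g_\varepsilon$.

## B PROOF OF THE TRANSFER PRINCIPLE

**Lemma 11 (Tame convergence passes to derivatives).** *Let $\phi_i$ be a sequence from one tame family of real functions on a bounded box $Q$, and let $A\subset Q$ be measurable. If $\phi_i\to0$ in measure on $A$, then all first and second partial derivatives of $\phi_i$ tend to zero in measure on $A$.*

*Proof.* Define $\partial\phi$ to be a given partial derivative where it exists, and zero elsewhere. This is again a tame family.

Fix $\eta,\delta>0$ and a line in the direction of differentiation. The restriction of $\phi$ to the line is $C^1$ outside finitely many points. Among the remaining points, consider those with $|\phi|\le\eta$ and $|\partial\phi|>\delta$. By fact 1, this set has at most $C_0$ components, where $C_0$ is independent of $\phi,\eta,\delta$ and the line. On each component $\partial\phi$ has constant sign, so the component has length at most $2\eta/\delta$. Fubini's theorem gives

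$$\big|A\cap\{|\partial\phi_i|>\delta\}\big|\le\big|A\cap\{|\phi_i|>\eta\}\big|+C_QC_0\,\eta/\delta.$$

Let $i\to\infty$ and then $\eta\to0$. Repeating the argument for the family $\partial\phi$ handles second derivatives. □

**Step 1: distance to $X_N$.** We show that

$$\operatorname{dist}(\Psi_\varepsilon(y),X_N)=\Omega(\varepsilon^q)\qquad\text{for almost every }y. \tag{12}$$

On a compact box of values of $y$, the map $(\varepsilon,y)\mapsto\Psi_\varepsilon(y)$, $0<\varepsilon\le1$, is tame. By fact 2, $\varepsilon^{-q}\operatorname{dist}(\Psi_\varepsilon(y),X_N)$ has a limit for each $y$. If (12) fails, this limit is zero on a set $A$ of positive measure inside some box.

Let $\Pi:\mathcal V\to X_N$ be a tame nearest-point selection, and put

$$\phi_\varepsilon=\varepsilon^{-q}(\Pi\circ\Psi_\varepsilon-\Psi_\varepsilon).$$

This tame family tends to zero pointwise on $A$. By Lemma 11, there is a sequence $\varepsilon_i\downarrow0$ with $D\phi_{\varepsilon_i}\to0$ almost everywhere on $A$. For almost every $y$, each $\Pi\circ\Psi_{\varepsilon_i}$ is $C^1$ near $y$, and its derivative has rank at most $Ns<R$ by (5). Hence, almost everywhere on $A$,

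$$\operatorname{sv}_R(D\Psi_{\varepsilon_i}(y))\le\varepsilon_i^q\|D\phi_{\varepsilon_i}(y)\|=o(\varepsilon_i^q).$$

This contradicts the hypothesis.

**Step 2: function error.** By Fubini's theorem, for almost every $(\theta,\xi_1,\dots,\xi_T)$, statement (12) holds for almost every $x$. This condition mentions no competitor and no input law. Fix such an instance.

Suppose a competitor has $\|F_{\omega_i}-g_{\varepsilon_i}\|_{L^2(\mu)}=o(\varepsilon_i^q)$ along some $\varepsilon_i\downarrow0$. Choose a bounded set $A$ of positive measure on which the density of $\mu$ is bounded below. The functions $\varepsilon_i^{-q}(F_{\omega_i}-g_{\varepsilon_i})$ belong to one tame family on a box containing $A$, and they tend to zero in measure on $A$. By Lemma 11, along a subsequence their Hessians tend to zero almost everywhere on $A$.

For almost every $x$, Lemma 2 places the compressed Hessian of every $F_{\omega_i}$ in $X_N$. Therefore $\operatorname{dist}(\Psi_{\varepsilon_i},X_N)=o(\varepsilon_i^q)$ for almost every $x\in A$, contradicting (12). □

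A unit that lies on no path from the inputs moved by $I$ to the outputs read by $\pi$ has $I^\top w_j=0$ or $\pi v_j=0$ in (6). Such units therefore need not be counted.

## C PROOF OF THE DIMENSION LEMMAS

**Proof of Lemma 4.** The argument works over $\mathbb R$ or $\mathbb C$. Choose complements $\mathbb R^k=\langle v\rangle\oplus E_1$ and $\mathbb R^d=\langle w\rangle\oplus E_2$. Then

$$U^0=(\mathbb R^k\otimes w^2)\oplus(v\otimes wE_2)$$

has dimension $s$. Direct differentiation gives

$$\tfrac12D^2\gamma(\zeta)[(v',w'),(v'',w'')]=v'\otimes ww''+v''\otimes ww'+v\otimes w'w''. \tag{13}$$

This lies in $U^0$ if either argument is $(v,0)$ or $(0,w)$. So we may project both arguments to $E=E_1\oplus E_2$, which has dimension $s-1$.

Formula (13) then identifies $S^2E/S^2E_1$ with $(E_1\otimes wE_2)\oplus(v\otimes S^2E_2)$, a subspace that meets $U^0$ trivially. Let $B\subset E$ be the span of the projected $b_t$. By hypothesis, $\dim B=T$ and $B\cap E_1=0$. The quotient $U/U^0$ is the image of $B\cdot E$ in $S^2E/S^2E_1$.

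The space $B\cdot E$ is the kernel of $S^2E\to S^2(E/B)$, so its dimension is $T(s-1)-T(T-1)/2$. It meets $S^2E_1$ trivially, because $E_1$ injects into $E/B$. Adding $s$ gives (9). □

**Proof of Lemma 5(a).** The compact group $\mathrm U(k)\times\mathrm U(d)$ acts unitarily and irreducibly on $\mathcal V_{\mathbb C}$. Let $U$ and $Y$ be subspaces, let $u=\dim U$, and write $P$ for orthogonal projection. By Schur's lemma, the Haar average of $P_{SU}$ is $u/K$ times the identity. Since $\dim(SU\cap Y)\le\operatorname{tr}(P_{SU}P_Y)$, some $S$ satisfies $\dim(SU\cap Y)\le u\dim Y/K$. For this $S$,

$$\operatorname{codim}(Y+SU)\le(1-u/K)\operatorname{codim}Y\le e^{-u/K}\operatorname{codim}Y.$$

Add the subspaces one at a time. □

**Proof of Lemma 5(b).** We reproduce the stationarity argument of Blomenhofer and Casarotti (2023, Lemma 3.2) in the form required. For general members $U_0,U_1,\dots$, put

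$$\delta_i=\dim\big(U_0\cap(U_1+\dots+U_i)\big).$$

This sequence is nondecreasing, with $\delta_0=0$. We claim that $\delta_{i+1}>\delta_i$ whenever $\delta_i>0$ and $iu<K$.

Otherwise, the spaces $U_0\cap\sum_{j\in J}U_j$, for $J\subset\{1,\dots,2i\}$ of size $i$ or $i+1$, all have the same dimension. Every inclusion among them is then an equality. Exchanging indices one at a time gives

$$U_0\cap(U_1+\dots+U_i)=U_0\cap(U_{i+1}+\dots+U_{2i}).$$

Fix $U_0,\dots,U_i$ and a nonzero vector $z$ in this space. Then $z$ belongs to the sum of $i$ members for all parameter tuples in a dense Zariski-open set $O$. By irreducibility, finitely many translates $Sz$ span $\mathcal V_{\mathbb C}$. A tuple lying in all the corresponding sets $SO$ has a sum containing every such $Sz$. Thus $K\le iu$, a contradiction that proves the claim.

If $\delta_{n-1}>0$, applying the claim for $i=n-1,\dots,n+u-2$ gives $\delta_{n+u-1}>u$, which is impossible. So $\delta_i=0$ for all $i<n$, and the sum is direct. □

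## D PROOF OF THE SECOND-ORDER BOUNDS

### D.1 Singular values of the target

Put $\theta_t=\theta+\varepsilon a_t$ and $\bar H=\sum_t\alpha_t\partial_\theta H(\theta_t,x)$. Then

$$\partial_\theta\Psi_\varepsilon=\bar H=\partial_\theta H+\varepsilon\,\partial_\theta^2H[\bar a,\cdot]+O(\varepsilon^2). \tag{14}$$

Given $c_0$ and $\eta_1,\dots,\eta_T$, let $c_t=D\lambda(\xi_t)\eta_t$ and vary $y$ by

$$\delta\theta=c_0-\varepsilon^{-1}\sum_{t\ge1}c_t,\qquad\delta\xi_t=\varepsilon^{-2}\eta_t/\alpha_t,\qquad\delta x=0.$$

This substitution has norm $O(\varepsilon^{-2})$. The resulting variation of $\Psi_\varepsilon$ is

$$\bar Hc_0+\varepsilon^{-1}\sum_{t\ge1}\big(\partial_\theta H(\theta_t,x)-\bar H\big)c_t\ \longrightarrow\ \Lambda(c_0,\dots,c_T).$$

The limiting linear map of $(c_0,\eta_1,\dots,\eta_T)$ is analytic in $y$. If it has rank at least $R$ at one point, then $\operatorname{sv}_R(D\Psi_\varepsilon)=\Omega(\varepsilon^2)$ almost everywhere, and Proposition 3 gives

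$$N^*\ge R/s. \tag{15}$$

The map $(a_t)_{t\ge1}\mapsto(b_t)_{t\ge1}$ acts through a $T\times T$ matrix of determinant $1-\sum_{t\ge1}\alpha_t=\alpha_0\ne0$. Hence, as the $a_t$ range over a linear space, the $b_t$ range freely over the same space.

### D.2 Decoupling the layers

For a set $J$ of neurons, let $\mathcal A_J$ be the space of updates supported on their rows of the $W_\ell$ and their columns of the $V_\ell$.

**Lemma 12 (Decoupling).** *For a residual MLP, restrict $b_t$ and $c_t$ to $\mathcal A_J$ for $t\ge1$. The maximal rank of $\Lambda$ is at least*

$$\max\ \dim\Big(\sum_{j\in J}U(\zeta_j,b^{(j)})+\sum_{j\notin J}U^0(\zeta_j)\Big), \tag{16}$$

*where the maximum is over all $\zeta_j$ and $b^{(j)}$. If the network is plain, then $H(\theta,x)=\sum_j\gamma(\zeta_j(\theta,x))$ for an analytic map $\zeta$ whose derivative in $\theta$ is onto for almost every $(\theta,x)$.*

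*Proof.* For $\tau\ne0$, substitute $W_\ell=W_\ell'/\tau$, $V_\ell=\tau^2V_\ell'$ and $x_\ell=\tau\tilde x_\ell$. This change of parameters is linear, invertible, and preserves $\mathcal A_J$. The recursion becomes

$$\tilde x_\ell=\tilde x_{\ell-1}+\tau V_\ell'\,\sigma\big(W_\ell'\,\tau^{-1}\nu(\tau\tilde x_{\ell-1})+\beta_\ell\big).$$

Since $\nu(0)=0$, it is analytic through $\tau=0$. Thus $\tilde x_L=\tilde x_0+\tau\chi(\tau,\tilde x_0)$ with $\chi$ analytic in all variables, including the weights, and

$$\chi(0,\tilde x)=\sum_jv_j'\,\sigma\big(w_j'^\top D\nu(0)\tilde x+\beta_j\big).$$

Here $w_j'$, $v_j'$ and $\beta_j$ are the row, column and bias of neuron $j$. The Hessian of $f$ at $x=0$ is

$$D^2\rho(\tau^2\chi)[\mathrm{Id}+\tau\nabla\chi,\ \mathrm{Id}+\tau\nabla\chi]+D\rho(\tau^2\chi)\,\nabla^2\chi,$$

with $\chi$ and its derivatives evaluated at $\tilde x_0=0$. This is analytic in $(\tau,W',V')$. At $\tau=0$ it equals

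$$D^2\rho(0)+\sum_j\gamma\big(\sigma''(\beta_j)D\rho(0)v_j',\ D\nu(0)^\top w_j'\big). \tag{17}$$

For each $j$, the argument of $\gamma$ is a surjective linear function of $(v_j',w_j')$. The map (8) formed from (17) therefore has maximal rank (16). Rank is lower semicontinuous, so at least this rank persists for small $\tau\ne0$.

For a plain network, take $\zeta_j=(v_j,w_j)$ from (6). At $x=0$, the rescaled recursion gives

$$(\tau^{-2}v_j,\ \tau w_j)=(\sigma''(\beta_j)\rho v_j',\ w_j')+O(\tau),$$

analytically in $(\tau,W',V')$. The leading map is linear and onto. Hence $\partial_\theta\zeta$ is onto at some point, and so almost everywhere. □

### D.3 Conclusions

**Proof of Theorem 6.** Let $I$ be the linear part of $\iota$. By (10), $H(\kappa(\vartheta),\iota x)=H^{\rm res}(\vartheta,x)$. The chain rule gives

$$\partial_\vartheta^2H^{\rm res}[b,c]=\partial_\theta^2H[D\kappa\,b,D\kappa\,c]+\partial_\theta H\big[D^2\kappa[b,c]\big].$$

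So the range of $\Lambda$ for $f^{\rm res}$ lies in the range of $\Lambda$ for $f$ with directions $D\kappa\,b_t$. Apply Lemma 12 with $J$ the set of all neurons.

By Lemma 4 for the first $T'$ tasks, a general $U$ has dimension at least $sn_2/n$. Translates of $U$ by $G$ belong to the same family. Lemma 5(a) thus gives rank at least $K(1-e^{-n_2/\Delta})$, and (15) proves (11).

Condition (4) says that $(n+\hat u)\hat u\le K$ for $\hat u=(T+1)s\ge\dim U$. Under this condition, Lemma 5(b) gives rank at least $n_2s$, so $N^*\ge n_2$.

Finally, $1-e^{-z}\ge\frac12\min\{z,1\}$ and $n_2\ge(T'+1)n/2$. Hence $N^*\ge\frac14\min\{(T'+1)n,kd/2\}$. If $n\ge k$ and $T'<T$, then $(T'+1)n\ge kd$, so $T'$ may be replaced by $T$. The statement about paths follows from the end of Appendix B. □

**First two rows of Table 1.** The second row is a case of Theorem 6. For the first, apply Lemma 12 with $J=\emptyset$ and Lemma 5(b) to $U^0$. They show that $\partial_\theta H$ has rank at least $ns$ almost everywhere. By (14), $\operatorname{sv}_{ns}(D\Psi_\varepsilon)=\Omega(1)$, and Proposition 3 applies with $q=0$. □

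**Proof of Theorem 9(a).** Let $\lambda$ multiply the factors, and let $J$ consist of $r$ neurons from each block. In each product, fix the factor on the neuron side to be the coordinate inclusion or projection for those neurons. As the other factors vary, $\lambda$ maps them linearly onto $\mathcal A_J$. At such points the $b_t$ and $c_t$ range freely over $\mathcal A_J$, so (15) holds with $R$ equal to (16).

By Lemma 4 and $T+1\le s$, the general dimensions of the summands total

$$ns+LrT\big(s-\tfrac12(T+1)\big)\ge s\,(n+TLr/2).$$

Lemma 5(a) and $1-e^{-z}\ge\frac12\min\{z,1\}$ finish the proof. □

## E PROOF OF THE FOURTH-ORDER BOUND

Assume (4), and put $\hat u=(T+1)s$. We prove that

$$\operatorname{sv}_{n\hat u}(D\Psi_\varepsilon(y))=\Omega(\varepsilon^4)\qquad\text{for almost every }y. \tag{18}$$

Since $N<(T+1)n$ implies $Ns<n\hat u$, Proposition 3 then gives the third row of Table 1.

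**One cluster.** For $\zeta=(v,w)$, $b_t=(v_t,w_t)$ and $b_0=0$, define the block matrix

$$A(\zeta,b,\varepsilon)=\big[D\gamma(\zeta+\varepsilon b_0),\ \dots,\ D\gamma(\zeta+\varepsilon b_T)\big].$$

Its rank is at most $\hat u$. Condition (4) implies $(T+1+s)s\le K$, so Lemma 5(b) for $U^0$ shows that $A(\zeta,b,1)$ has rank $\hat u$ for general $(\zeta,b)$.

Since $T<k\le d$, the vectors $v,v_1,\dots,v_T$ are independent for general $(\zeta,b)$, and so are $w,w_1,\dots,w_T$. Choose a complement of $\langle v\rangle$ containing all $v_t$, and a complement of $\langle w\rangle$ containing all $w_t$. These choices can be made continuously near the given point. Let $S_\varepsilon\in G$ fix $v$ and $w$ and multiply both complements by $\varepsilon$. Then $\zeta+\varepsilon b_t=S_\varepsilon(\zeta+b_t)$. Equivariance of $\gamma$ gives

$$A(\zeta,b,1)=S_\varepsilon^{-1}\,A(\zeta,b,\varepsilon)\,\operatorname{diag}(S_\varepsilon,\dots,S_\varepsilon).$$

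The right factor is bounded. The left factor acts on tensors of order three and has norm $O(\varepsilon^{-3})$. Therefore, uniformly near a general $(\zeta,b)$,

$$\operatorname{sv}_{\hat u}\big(A(\zeta,b,\varepsilon)\big)\ge c\,\varepsilon^3. \tag{19}$$

**Different clusters.** The range of $A(\zeta,b,\varepsilon)$ defines a rational map to the Grassmannian. Represent its Plücker coordinates by polynomials, and divide them by the largest common power of $\varepsilon$. The map is then regular at general points of $\{\varepsilon=0\}$. Its restriction $\hat U(\zeta,b)$ to that set is rational, and it is equivariant by continuity.

By (4) and Lemma 5(b), $n$ general spaces $\hat U(\zeta_j,b^{(j)})$ form a direct sum. Consequently, for nearby arguments and small $\varepsilon>0$, the ranges of the matrices $A_j=A(\zeta_j,b^{(j)},\varepsilon)$ satisfy

$$\Big\|\sum_jz_j\Big\|^2\ge c\sum_j\|z_j\|^2\qquad\text{for all }z_j\in\operatorname{range}A_j,$$

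with a uniform $c>0$. Together with (19), this gives, uniformly near a general point,

$$\operatorname{sv}_{n\hat u}[A_1,\dots,A_n]\ge c\,\varepsilon^3. \tag{20}$$

**Return to the network.** Use the map $\zeta(\theta,x)$ of Lemma 12. Then

$$\zeta(\theta_t,x)=\zeta(\theta,x)+\varepsilon b_t(\varepsilon),\qquad b_t(\varepsilon)\to\partial_\theta\zeta[a_t].$$

The analytic map $y\mapsto(\zeta,\partial_\theta\zeta[a_1],\dots,\partial_\theta\zeta[a_T])$ is a submersion wherever $\partial_\theta\zeta$ is onto. Thus for almost every $y$, its value is a general point at which (20) applies.

Let $M_\varepsilon=[\partial_\theta H(\theta_0,x),\dots,\partial_\theta H(\theta_T,x)]$. Up to an ordering of columns, $M_\varepsilon$ is the product of $[A_1,\dots,A_n]$ with $\operatorname{diag}_t(\partial_\theta\zeta(\theta_t,x))$. The latter has a bounded right inverse for small $\varepsilon$. Hence $\operatorname{sv}_{n\hat u}(M_\varepsilon)\ge c\varepsilon^3$.

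Finally, given $c_0,\dots,c_T$, vary $y$ by

$$\delta\theta=\varepsilon c_0/\alpha_0,\qquad\delta a_t=c_t/\alpha_t-c_0/\alpha_0,\qquad\delta x=0.$$

This substitution is bounded. It moves $\theta_t$ by $\varepsilon c_t/\alpha_t$, so it changes $\Psi_\varepsilon$ by $\varepsilon M_\varepsilon(c_0,\dots,c_T)$. This proves (18) and completes Theorem 1. □

## F CONSTRUCTIONS AND THE MATRIX-MULTIPLICATION BARRIER

Choose $\beta$ with $\sigma''(\beta)\ne0$. As $\tau\to0$,

$$\frac{2\big(\sigma(\beta+\tau z)-\sigma(\beta)-\tau\sigma'(\beta)z\big)}{\tau^2\sigma''(\beta)}\longrightarrow z^2$$

locally uniformly. So a square costs one unit in the limit, and a product costs two. Similarly, the three units $\sigma(z)$ and $\sigma(z\pm\tau)$ supply $\sigma(z)$, $\sigma'(z)$ and $\sigma''(z)$.

A fixed computation made of these operations is a uniform limit, on the support of $\mu$, of $\sigma$-circuits with the corresponding number of units. The step $\tau$ may be chosen after $\varepsilon$. It therefore suffices to compute an $O(\varepsilon^3)$ approximation of $g_\varepsilon$ with these operations. Below, $\circ$ is the coordinatewise product.

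**Proof of Theorem 7.** Write the plain network as

$$z=Ah,\qquad f=Bh,\qquad h=(1,x,\sigma(z))\in\mathbb R^M,\qquad M=n+d+1.$$

The block of $A$ acting on $\sigma(z)$ is strictly triangular. The entries of $A$ and $B$ are polynomials in $\theta$. Hence model $t$ has matrices $A+\varepsilon P_t$ and $B+\varepsilon Q_t$ of the same shape, where $P_t$ and $Q_t$ may depend on $\varepsilon$ but stay bounded.

Let $Y=Y(x)$ be the linear map sending $u\in\mathbb R^n$ to the solution of

$$\eta=\big(0,0,\sigma'(z)\circ(u+A\eta)\big),$$

and put $Z=\mathrm{Id}+AY$. Forward substitution applies $Y$ and $Z$ to a vector with $n$ products. Holding $P_t,Q_t$ fixed, the first two Taylor coefficients of model $t$ are

$$h_t^{(1)}=YP_th,\qquad z_t^{(1)}=ZP_th,\qquad f_t^{(1)}=Q_th+Bh_t^{(1)},$$

$$h_t^{(2)}=\Big(0,0,\ \sigma'(z)\circ\big(P_th_t^{(1)}+Ah_t^{(2)}\big)+\tfrac12\sigma''(z)\circ z_t^{(1)}\circ z_t^{(1)}\Big),\qquad f_t^{(2)}=Q_th_t^{(1)}+Bh_t^{(2)}.$$

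The remainder is $O(\varepsilon^3)$ uniformly on the support of $\mu$. We need only the $\alpha$-weighted sums of $f_t^{(1)}$ and $f_t^{(2)}$.

- The first-order sum needs one application of $Y$, which is $n$ products.
- The entries of $Y$ cost $n^2$ products. The matrices $\sum_t\alpha_tP_tYP_t$ and $\sum_t\alpha_tQ_tYP_t$ are linear in those entries. Applying them to $h$ costs $(n+k)M\le M^2$ products. This gives $\sum_t\alpha_tP_th_t^{(1)}$ and $\sum_t\alpha_tQ_th_t^{(1)}$.
- The matrix $\Gamma=\sum_t\alpha_tP_thh^\top P_t^\top$ is linear in $hh^\top$, which costs at most $M^2$ products. Forming $Z\Gamma Z^\top$ costs $2n^2$ more. Its diagonal is $\sum_t\alpha_tz_t^{(1)}\circ z_t^{(1)}$.
- Solving the summed recursion for $\sum_t\alpha_th_t^{(2)}$ costs $2n$ products.

The total is at most $3n^2+2M^2+3n\le5M^2$ products. With $3n$ units for $\sigma,\sigma',\sigma''$, this is at most $11M^2$ units. □

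**Proof of Theorem 9(b).** Let task $t$ update $(W,V)$ by $(P_t,Q_t)$, and put $z=Wx+\beta$. Write $\bar P=\sum_t\alpha_tP_t$ and $\bar Q=\sum_t\alpha_tQ_t$. Up to $O(\varepsilon^3)$, the target is $\rho$ applied to

$$x+(V+\varepsilon\bar Q)\sigma(z)+\varepsilon V\big(\sigma'(z)\circ\bar Px\big)+\frac{\varepsilon^2}2V\Big(\sigma''(z)\circ\sum_t\alpha_t(P_tx)\circ(P_tx)\Big)+\varepsilon^2\sum_t\alpha_tQ_t\big(\sigma'(z)\circ P_tx\big).$$

Factor $P_t=B_tA_t$ and $Q_t=C_tE_t$ with inner dimension $r$, and put $y_t=A_tx\in\mathbb R^r$.

The first layer uses $3n$ units for $\sigma,\sigma',\sigma''$. For each task it also uses $r(r+1)/2$ squares, which span all quadratic forms in $y_t$. The second layer uses $2n$ products for the third and fourth terms. In the last term, the $r\times r$ matrix $E_t\operatorname{Diag}(\sigma'(z))B_t$ is linear in the first layer's outputs, and applying it to $y_t$ takes $r^2$ products.

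The total is $7n+Tr(r+1)/2+2Tr^2\le7n+3Tr^2$ units. □

**Proof of Proposition 10.** Take $k=n=r^2$ and $d=3r^2$, with input coordinates $x_{ab},y_{ta},y'_{tb}$ for $a,b,t\in\{1,\dots,r\}$. Let neuron $(a,b)$ have preactivation $z_{ab}=x_{ab}+\beta$, and let $\rho V$ be the identity. Task $t$ adds $\varepsilon(y_{ta}+y'_{tb})$ to that preactivation, which is an update of rank at most $2r$.

The $(y,y')$ block of $\varepsilon^{-2}\nabla^2g_\varepsilon$ converges to

$$\sum_{a,b,t}\alpha_t\,\sigma''(z_{ab})\;e_{ab}\otimes y_{ta}\otimes y'_{tb}.$$

For almost every input, all coefficients are nonzero. The limit is then the $r\times r$ matrix-multiplication tensor, up to rescaling of coordinates.

By Lemma 2, the same Hessian block of a size-$N$ competitor has tensor rank at most $N$ almost everywhere. If the competitor has error $o(\varepsilon^2)$ along a sequence, Step 2 of Appendix B shows that at some such input these blocks, divided by $\varepsilon^2$, converge to the displayed tensor. Its border rank is therefore at most $N$. The border rank of $r\times r$ matrix multiplication is at least $r^{\omega_{\rm mm}}$ (Bini, 1980), so $N^*\ge r^{\omega_{\rm mm}}$.

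In this instance $n+T\cdot2r=3r^2$, which gives the final assertion. □
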